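# On the lowest eigenvalue of the Bethe Hessian near the spin-glass transition on binary networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the lowest eigenvalue of the Bethe Hessian at the paramagnetic fixed point of Loopy Belief Propagation (LBP), for spin glasses with bounded symmetric couplings on Erdős–Rényi graphs of fixed average degree. At every fixed temperature this eigenvalue tends to zero with the system size $N$. We show that it nevertheless locates the spin-glass transition with polynomial accuracy. On both sides of the transition it is of order $(\beta-\beta_{SG})^2$, up to one factor $\log N$, down to distances $N^{-\gamma}$ from the critical point. Hence its minimizer converges to $\beta_{SG}$ at a polynomial rate. The paramagnetic solution is again a strict local minimum of the Bethe free energy in the spin-glass phase, although no damping makes it stable for parallel LBP there.

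## 1. Introduction

The Bethe approximation and Loopy Belief Propagation (LBP) are standard tools for inference on sparse graphical models. Their solutions coincide [1], but there are two notions of stability for a solution. One is governed by the Hessian of the Bethe free energy, the other by the Jacobian of the LBP update. Both matrices have since become tools for spectral clustering, under the names Bethe Hessian and non-backtracking matrix.

Mooij and Kappen [2] compared the two notions at the paramagnetic solution of binary networks. For ferromagnets they proved that both fail at the same temperature. For spin glasses they found numerically that the lowest eigenvalue of the Hessian generally stays positive. It passes through a minimum roughly where LBP becomes unstable, a coincidence which they left unexplained.

On a $D$-regular graph with couplings $\pm1$ there is a simple reason for it. The Hessian is an affine function of the signed adjacency matrix. If that matrix has spectral edge $2\sqrt{D-1}$, the lowest eigenvalue is $(1-t\sqrt{D-1})^2/(1-t^2)$, with $t=\tanh\beta$. On the Poissonian graphs used in [2] there is no such reduction. Moreover, rare subgraphs push the lowest eigenvalue down to zero at all temperatures, so the observed curve flattens as the graph grows. This raises our question: *does the minimum of this vanishing curve still locate the transition, and with what resolution?* We show that it does, with an error that is a negative power of $N$.

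The Bethe Hessian was studied by the cavity method in [3], and at low temperature, also heuristically, in [4]. Bounds on the non-backtracking spectral radius [5, 6], combined with the determinant formula of [7], give positivity at fixed temperatures above the transition. For block models, Stephan and Zhu [8] and Dong and McKenzie [9] count the negative eigenvalues of the Hessian. The count in [8] reaches a distance $(\log N)^{-a}$, $a<1$, from the critical parameter, on the high-temperature side. Below the transition, positivity concerns real eigenvalues *inside* the non-backtracking bulk, which were studied for growing degrees in [10]. McKenzie [11] bounds the moduli of the leading unweighted non-backtracking eigenvalues from below. These results do not compare the lowest eigenvalue across the transition, which requires quantitative control on both sides of it.

Our proof uses the Heilmann–Lieb recursion [12] on Godsil's tree of paths [13], Lyons' comparison of percolation with conductance [14], and matrices of self-avoiding paths as in [15]. Tree conductances appear in a related spectral problem in [16]. Lemma 2 may be seen as a rigorous, one-sided form of population dynamics [17].

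Section 2 describes the model and states the results. Section 3 analyzes a cavity recursion on self-avoiding paths. Section 4 derives the eigenvalue estimates, and the Appendix treats the stability of LBP.

## 2. The Bethe Hessian and the LBP algorithm

### 2.1. The graphical model

Let $G$ be the random graph on $V=\{1,\dots,N\}$ in which each edge is present independently with probability $d/N$, where $d>1$ is fixed. Write $N_i$ for the set of neighbours of $i$. The edges carry independent couplings $J_{ij}$ with a fixed law that is bounded, symmetric and has no atom at zero. The spins $s_i=\pm1$ have distribution proportional to $\exp(\beta\sum_{(ij)}J_{ij}s_is_j)$.

For an edge $e$ put

$$t_e=\tanh\beta J_e,\qquad a_e=\frac{t_e^2}{1-t_e^2},\qquad w_e=\frac{t_e}{1-t_e^2},$$

so that $w_e^2=a_e(1+a_e)$. These quantities are zero on absent edges. As in [2], the critical inverse temperature is defined by

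$$\kappa(\beta_{SG})=1,\qquad \kappa(\beta):=d\,\mathbb E\tanh^2\beta J .$$

### 2.2. The paramagnetic fixed point

At zero magnetization, the Hessian of the Bethe free energy is positive-definite if and only if its magnetization block $U$ is [2]. This block, the *Bethe Hessian*, and the Jacobian $B$ of parallel LBP are

$$U_{ij}=\delta_{ij}\Big(1+\sum_{k\in N_i}a_{ik}\Big)-w_{ij},\qquad B_{ij,kl}=t_{ij}\,\delta_{il}\,\mathbf 1_{N_i\setminus j}(k).$$

They are related by the identity [7]

$$\det(I-B)=\det U\,\prod_e(1-t_e^2).\tag{1}$$

### 2.3. Location of the transition

We write "whp" for "with probability tending to one as $N\to\infty$", and put $\varepsilon=|\beta-\beta_{SG}|$.

**Theorem 1** *Fix $\beta_{\max}>\beta_{SG}$. There are constants $\gamma,c,C>0$ such that whp, simultaneously for all $\beta\in[0,\beta_{\max}]$,*

$$\lambda_{\min}(U)\ge \frac{c\,\varepsilon^2}{\log N}\qquad\text{if }\varepsilon\ge N^{-\gamma},\tag{2}$$

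$$\lambda_{\min}(U)\le C\max(\varepsilon,N^{-\gamma})^2 .\tag{3}$$

*In particular, whp every minimizer of $\lambda_{\min}(U)$ on $[0,\beta_{\max}]$ lies within $O(N^{-\gamma}\sqrt{\log N})$ of $\beta_{SG}$.*

**Proof.** See sections 3 and 4. □

For fixed $\beta>0$, the logarithm in (2) is necessary up to a factor $\log\log N$. Indeed, whp $G$ has a component that is a star with order $\log N/\log\log N$ edges. On it, $U^{-1}$ is the exact covariance matrix, whose norm is at least $\sum_e t_e^2$.

For fixed $\beta<\beta_{SG}$, LBP is locally stable whp, since the spectral radius of $B$ is at most $\max(\sqrt\kappa,\|t\|_\infty)+o(1)$ [6]. The following complement shows that the minimum in Theorem 1 also marks the onset of instability.

**Theorem 2** *Fix $\beta>\beta_{SG}$ and $\eta>0$. Then whp $B$ has an eigenvalue within distance $\eta$ of $\sqrt\kappa>1$. Hence whp the paramagnetic fixed point of parallel LBP is unstable for every damping strength.*

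**Proof.** See Appendix. □

### 2.4. Conventions

Positive constants $c,C$ may change from line to line and depend only on $d$, $\beta_{\max}$ and the law of $J$. The exponent $\gamma\le1/100$ is chosen small in terms of these constants, and $N$ is large. We have $c\varepsilon\le|\kappa-1|\le C\varepsilon$ and

$$|t_e|\le\theta:=\tanh(\beta_{\max}\|J\|_\infty)<1.$$

Paths are self-avoiding. A path $P$ has $|P|$ edges, and $t(P)$, $w(P)$ denote products over these edges. A connected graph $\Gamma$ has $v(\Gamma)$ vertices, $e(\Gamma)$ edges and cycle rank $r=e(\Gamma)-v(\Gamma)+1$. It has at most $2^r$ edge subsets with a prescribed set of odd-degree vertices.

## 3. Stability analysis on self-avoiding paths

Fix $\beta$ with $\varepsilon\ge N^{-\gamma}$, and set

$$m=N^{-3\gamma},\qquad \delta=c_0\varepsilon,\qquad n=\lceil\delta^{-1}\log^2N\rceil,$$

with $c_0$ a sufficiently small constant. We study $U+m$. The shift $m$ is negligible in (2), but it selects the correct solution of the recursion below.

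### 3.1. The recursion on a finite graph

For $v\in A\subseteq V$ define recursively

$$p_\lambda(v,A)=U_{vv}+m-\lambda-\sum_{u\in N_v\cap A}\frac{w_{uv}^2}{p_\lambda(u,A\setminus v)}.\tag{4}$$

We use this only where all denominators are positive. Let $\mu_A$ be the principal minor of $U+m-\lambda$ on $A$, averaged over the signs of the couplings. Only fixed points and transpositions survive in the averaged permutation expansion, which gives $p_\lambda(v,A)=\mu_A/\mu_{A\setminus v}$.

Introduce the increasing concave functions

$$\phi_e(s)=\frac{a_es}{1+a_e+s}=a_e-\frac{w_e^2}{1+a_e+s},\qquad \phi_e'(s)=\frac{w_e^2}{(1+a_e+s)^2}.$$

For neighbours $u\in A$ and $v\notin A$, let $S_{uv}(A)=p_0(u,A)-1-a_{uv}$. Then

$$p_0(v,A)=1+m+\sum_{u\in N_v\setminus A}a_{uv}+\sum_{u\in N_v\cap A}\phi_{uv}\big(S_{uv}(A\setminus v)\big).\tag{5}$$

Since $0\le\phi_e\le a_e$ on $[0,\infty)$, induction gives $S_{uv}\ge0$. It also gives the following *monotonicity*: $p_0(v,A)$ does not increase when $A$ is enlarged, edges are deleted, or $m$ is lowered to zero.

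For an induced subgraph $G'$, let $T_u(G')=p_0(u,V(G'))-1\ge m$, computed in the model on $G'$ alone. Monotonicity gives

$$S_{uv}(A)\ge T_u(G')\qquad\text{if }u\in V(G')\subseteq A.\tag{6}$$

For a path $P=(v_0,\dots,v_\ell)$ in $G$, put $A_j=V\setminus\{v_0,\dots,v_{j-1}\}$. Let $W(P)$ be the larger of

$$(1-\delta)^{-2\ell}\prod_{j=1}^{\ell}\frac{w_{v_{j-1}v_j}^2}{p_0(v_j,A_j)^2}\tag{7}$$

and the same expression for the reversed path. Each edge contributes at most $\theta^2(1-\delta)^{-2}\le\theta$. If $Q_1,\dots,Q_s$ are edge-disjoint subpaths of $P$, monotonicity therefore yields

$$W(P)\le\theta^{\,|P|-\sum_i|Q_i|}\prod_iW(Q_i).\tag{8}$$

### 3.2. The recursion on the Poisson tree

Consider a Galton–Watson tree with Poisson$(d)$ offspring and independent couplings. Give the edge $e$ the conductance $t(P_e)^2/(1-t_e^2)$, where $P_e$ is the path from the root that ends with $e$. Let $T$ be the effective conductance from the root to infinity. By the series and parallel laws,

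$$T\overset{\rm law}{=}\sum_{i=1}^{\mathrm{Poisson}(d)}\phi_i(T_i),\tag{9}$$

with independent copies on the right. Thus $\mathbb ET^2\le C$ and $\mathbb P(T=0)\ge e^{-d}$. If $\kappa<1$ then $T=0$, because $\mathbb ET\le\kappa\,\mathbb ET$.

Retain each edge of a given tree independently with probability $t_e^2$. Lyons' theorem [14] states that the root then lies in an infinite cluster with probability at most $2T/(1+T)$. Averaged over the tree, this cluster is a Poisson$(\kappa)$ branching process, which survives with probability at least $1-1/\kappa$. Hence

$$q:=\mathbb E\frac{T}{1+T}\ge c\varepsilon\qquad\text{if }\kappa>1.\tag{10}$$

With independent copies $\phi_j$ and $T_j$, define

$$\Psi_\ell(s)=\prod_{j=1}^\ell\phi_j'(s_j),\qquad s_\ell=s,\qquad s_j=T_j+\phi_{j+1}(s_{j+1})\quad(1\le j<\ell).$$

The next lemma shows that the recursion contracts on *both* sides of the transition.

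**Lemma 1** *$Z_\ell:=d^\ell\,\mathbb E\Psi_\ell(0)\le Ce^{-c\varepsilon\ell}$ for all $\ell\ge1$.*

**Proof.** If $\kappa<1$ then $Z_\ell=\kappa^\ell$. Let $\kappa>1$. The function $\Psi_\ell$ is the derivative of the Möbius map $s\mapsto\phi_1(s_1)$. This map is bounded on $[-1,\infty)$, since each $\phi_j$ maps that interval into $[-1,a_j]$. Its pole therefore lies to the left of $-1$, and

$$(1+s)^{-2}\Psi_\ell(0)\le\Psi_\ell(s)\le\Psi_\ell(0)\qquad(s\ge0).\tag{11}$$

Let $T,T',\phi$ be further independent copies, and put $h_\ell=d^\ell\,\mathbb E[T\Psi_\ell(T)]$. Size-biasing the Poisson sum (9) gives the first identity below, and the definition of $\Psi_{\ell+1}$ gives the second:

$$h_\ell=d^{\ell+1}\,\mathbb E\big[\phi(T')\,\Psi_\ell(T+\phi(T'))\big],$$

$$h_{\ell+1}=d^{\ell+1}\,\mathbb E\big[T'\phi'(T')\,\Psi_\ell(T+\phi(T'))\big].$$

Furthermore,

$$\frac{t^2s}{1+s}\le\phi(s)\le\frac{as}{1+s},\qquad \phi(s)-s\phi'(s)\ge\frac{a}{(1+a)^2}\Big(\frac s{1+s}\Big)^2.$$

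Apply (11), restricting to the event $T=0$ for lower bounds. With Jensen's inequality we get

$$cqZ_\ell\le h_\ell\le CqZ_\ell,\qquad h_\ell-h_{\ell+1}\ge cq^2Z_\ell .$$

Thus $h_{\ell+1}\le(1-cq)h_\ell$. The claim follows from $Z_1=\kappa$ and (10). □

### 3.3. From the tree to the random graph

We need Lemma 1 on paths of length $1/\varepsilon$, which may far exceed the diameter of $G$. Local convergence does not reach such lengths, so we use exchangeability.

For nonnegative random variables, or their laws, write $Y\succeq Y'$ if $\mathbb E\min(Y,s)\ge\mathbb E\min(Y',s)$ for all $s\ge0$. This is the increasing concave order. It implies the same inequality for every increasing concave function, and is preserved by such functions, by independent sums and by mixtures [18].

Let $G_j$ be the subgraph induced on $\{1,\dots,j\}$. Given $G_j$, the variables

$$Y_v=m+\sum_{u\in N_v,\ u\le j}\phi_{uv}(T_u(G_j)),\qquad v>j,\tag{12}$$

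are independent with a common law $\nu_j^+$.

**Lemma 2** *For each $j\ge N-2/m$, we have $\nu_j^+\succeq T$ with probability at least $1-\exp(-N^{1/5})$.*

**Proof.** Let $\nu_i$ be the empirical law of $(T_u(G_i))_{u\le i}$. Let $\Phi\nu$ be the law of the right side of (9) when its inputs have law $\nu$. The map $\Phi$ preserves $\succeq$. By concavity, $\Phi(\alpha T)\succeq\alpha T$ for $0\le\alpha\le1$. For $i\ge N-N^{3/4}$, Poisson approximation shows that $\nu_i^+$ is within $CN^{-1/4}$ in total variation of the shifted law $m+\Phi\nu_i$.

Add $M=\lfloor\sqrt N\rfloor$ vertices to $G_i$. By (5) and (6), their values $T_v(G_{i+M})$ dominate $M$ independent samples from $\nu_i^+$. By exchangeability, these values are also a uniform sample without replacement from all the values in $G_{i+M}$. Apply the Dvoretzky–Kiefer–Wolfowitz inequality to the first sample and Hoeffding's inequality [19] to the second. Outside an event of probability $CN\exp(-N^{1/4})$,

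$$\nu_{i+M}(s,\infty)\ge\nu_i^+(s,\infty)-2N^{-1/8}\qquad\text{for all }s.$$

Let $Y$ have either of the laws $\nu_{i+M}$ and $\nu_i^+$, and suppose that $\nu_i\succeq\alpha T$. For $s\le m$ we have $\mathbb E\min(Y,s)=s$. For $s>m$, put $s'=\min(s,m^{-2})$ and integrate the tails up to $s'$:

$$\begin{aligned}\mathbb E\min(Y,s)&\ge\mathbb E\min(m+\alpha T,s')-3N^{-1/8}m^{-2}\\&\ge\mathbb E\min(\alpha T,s)+m\,\mathbb P(T=0)-m^2\,\mathbb ET^2-3N^{-1/8}m^{-2}\\&\ge\mathbb E\min(\alpha T,s)+\tfrac12e^{-d}m .\end{aligned}$$

As $\mathbb ET\le C$, it follows that $Y\succeq\min(1,\alpha+cm)\,T$. Start with $\alpha=0$ at $i=j-M\lceil1/(cm)\rceil\ge N-N^{3/4}$ and iterate. This gives $\nu_j\succeq T$, and then $\nu_j^+\succeq T$. □

**Lemma 3** *Let $\Gamma$ be a fixed connected graph on a subset of $V$, with $e(\Gamma)\le1/m$. Let $Q_1,\dots,Q_s$ be edge-disjoint paths in $\Gamma$ with disjoint interiors, covering all but $e'$ of its edges. Then*

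$$\mathbb E\Big[\mathbf 1_{\Gamma\subseteq G}\prod_iW(Q_i)\Big]\le d^{e'}N^{-e(\Gamma)}\prod_iCe^{-\delta|Q_i|}.$$

**Proof.** Relabel so that the vertices outside $\Gamma$ are $1,\dots,j$. Condition on $G_j$ and on $\Gamma\subseteq G$. For either orientation of a path $Q_i$ of length $\ell$, equations (5) and (6) bound the product in (7) by $\Psi_\ell(0)$. Here the couplings are those of $Q_i$, and the copies of $T$ are replaced by the variables (12) at its interior vertices. The bounds for different $i$ are conditionally independent.

Each $\log\phi'$ is convex and decreasing, and each of $s_1,\dots,s_\ell$ is concave and increasing in the inputs. So $\Psi_\ell(0)$ is convex and decreasing in each input. If $\nu_j^+\succeq T$, replacing the inputs one at a time by copies of $T$ can only increase its expectation. Summing over both orientations, the factor for $Q_i$ is at most

$$2(1-\delta)^{-2\ell}d^{-\ell}Z_\ell\le Cd^{-\ell}e^{-\delta\ell},$$

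for $c_0$ small. Since $W\le1$, the exceptional event of Lemma 2 contributes at most $\exp(-N^{1/5})\le(de)^{-1/m}$, which is absorbed in $C$. Finally, multiply by $\mathbb P(\Gamma\subseteq G)=(d/N)^{e(\Gamma)}$. □

### 3.4. A uniform bound on the susceptibility

Let $\chi_o$ be the sum of $W(P)$ over all paths in $G$ starting at $o$, including the path of length zero.

**Lemma 4** *With probability $1-O(N^{-2})$,*

$$\max_o\chi_o\le\chi_*:=C\delta^{-1}\log N,\qquad\sum_{|P|\ge n}W(P)\le N^{-9}.\tag{13}$$

**Proof.** Let $\chi_o'$ be the part of $\chi_o$ with $|P|<n$, and let $k=\lceil\frac14\log N\rceil$. Expand $\mathbb E(\chi_o')^k$ over tuples $P_1,\dots,P_k$. Let $\Gamma_j$ be the union of the first $j$ paths, with $\Gamma_0=\{o\}$.

Cut $P_j$ at its visits to $\Gamma_{j-1}$. The pieces are old edges, some number $r_j$ of new paths with both ends in $\Gamma_{j-1}$, and possibly one final new path with a free end. The cycle rank of $\Gamma_k$ is $r=\sum_jr_j$. The new pieces partition its edges and have disjoint interiors.

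By (8) and Lemma 3, we may assign a factor $\theta$ to each old edge and $CN^{-\ell}e^{-\delta\ell}$ to each new piece of length $\ell$. After summing over lengths and new labels, the free piece contributes at most $C/\delta$. A piece with two prescribed ends contributes at most $Cn/N$. Now fix $r_1,\dots,r_k$ and sum over $P_j$, given the earlier paths.

*Case $r_j=0$.* The old edges form a path from $o$. A breadth-first tree of $\Gamma_{j-1}$ has at most $k+2r$ leaves, so at most $(\ell+1)(k+2r)$ vertices lie within distance $\ell$ of $o$. Each is reached by at most $2^r$ paths. The old edges thus contribute at most $\sum_\ell\theta^\ell(\ell+1)(k+2r)2^r\le Ck4^r$.

*Case $r_j\ge1$.* There are at most $(kn)^{2r_j+1}$ choices for the ends of the $r_j$ pieces and the last visit to $\Gamma_{j-1}$. These determine the odd-degree vertices of the set of old edges, leaving at most $2^r$ possibilities for that set.

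In both cases the sum is at most $(Ck4^r/\delta)(Ck^3n^4/N)^{r_j}$. Therefore

$$\mathbb E(\chi_o')^k\le\Big(\frac{Ck}\delta\Big)^k\sum_{r_1,\dots,r_k\ge0}\Big(\frac{C4^kk^3n^4}{N}\Big)^{r_1+\dots+r_k}\le2\Big(\frac{Ck}\delta\Big)^k .$$

Markov's inequality gives $\max_o\chi_o'\le e^{12}Ck/\delta$ with probability $1-O(N^{-2})$.

By Lemma 3, the total weight of paths of length exactly $n$ has mean at most $CNe^{-\log^2N}$. It is thus at most $N^{-10}$ with probability $1-O(N^{-2})$. Then (8) gives $\sum_{|P|\ge n}W(P)\le N^{-10}\max_o\chi_o$, and both claims follow. □

Put $\lambda_0=\delta/\chi_*\ge c\varepsilon^2/\log N$. On the event (13), for all $\lambda\le\lambda_0$,

$$p_\lambda(v,A)\ge(1-\delta)p_0(v,A),\qquad0\le-\partial_\lambda p_\lambda(v,A)\le\chi_*.\tag{14}$$

To see this, use induction on $|A|$. Differentiating (4) and iterating expresses $-\partial_\lambda p_\lambda(v,A)$ as a sum, over paths from $v$ in $A$, of products of factors $w^2/p_\lambda^2$. By the induction hypothesis and monotonicity, this sum is at most $\chi_v$. Hence $p_\lambda\ge p_0-\delta\ge(1-\delta)p_0$.

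## 4. Estimates of the lowest eigenvalue

### 4.1. Counting configurations

A *lollipop* from $v_0$ to $v_j$ is a path $P=(v_0,\dots,v_\ell)$ followed by a closing edge $v_\ell v_j$, where $j\le\ell-2$. The case $j=0$ is a cycle.

Consider tuples of at most six paths and lollipops in the complete graph on $V$, each with at most $R$ edges, where $2\le R\le N^{2\gamma}$. Suppose that their union $\Gamma$ is connected, with cycle rank $r$. Cut $\Gamma$ at the vertices of degree other than two, and at the ends of all paths and closing edges. Since $\Gamma$ has at most twelve leaves, this gives $O(r+1)$ *segments*. Each member of the tuple is a union of segments.

Up to relabelling, $\Gamma$ is determined by the ends and lengths of its segments. Given its ends, each member can be chosen in at most $2^{r+1}$ ways. So there are at most $R^{C(r+1)}$ tuples up to relabelling, each with at most $N^{e(\Gamma)+1-r}$ labellings. For any constant $C_1$ and small $\gamma$, summing over $r$ gives

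$$\sum_{\text{tuples with }r\ge r_0}C_1^{\,r+1}N^{-e(\Gamma)}\le R^CN^{1-r_0},\qquad r_0=0,1,2.\tag{15}$$

### 4.2. The lower bound

Call a cycle *short* if its length is at most $\ell_0=\lfloor\log N/(4\log d)\rfloor$. Let $\mathcal G_0$ be the event that all degrees are at most $\log N$ and that the short cycles are vertex-disjoint. It does not depend on $\beta$, and holds whp by the usual first-moment bounds.

Fix $\beta$ as in section 3, and let $\mathcal G$ be the intersection of $\mathcal G_0$ with (13). This event does not depend on the signs of the couplings. On it, $\lambda_{\min}(U)\ge-\log N$, because $|w_e|\le a_e+\frac12$. It suffices to show that $U+m-\lambda$ is invertible for all $\lambda\in\mathcal I=[-\log N,\lambda_0]$.

*An approximate inverse.* For $P=(v_0,\dots,v_\ell)$ define

$$k_\lambda(P)=w(P)\prod_{j=0}^\ell\frac1{p_\lambda(v_j,A_j)},\qquad K_{vo}=\sum_{P:\,o\to v}k_\lambda(P).$$

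Then

$$(U+m-\lambda)K=I-L,\qquad L_{vo}=\sum_{\text{lollipops }(P,e):\,o\to v}w_e\,k_\lambda(P).\tag{16}$$

Indeed, in $\sum_uw_{vu}K_{uo}$ the step from $u$ to $v$ either extends a path, retraces its last edge, or closes a lollipop. By (4), the first two kinds cancel $(U_{vv}+m-\lambda)K_{vo}$, except for a term $1$ from the path of length zero.

By (14), and since $\chi_*\le n$, on $\mathcal G$ we have

$$|w_ek_\lambda(P)|+|w_e\partial_\lambda k_\lambda(P)|\le Cn(|P|+1)\,W(P)^{1/2}.\tag{17}$$

Let $X$ be the set of vertices on short cycles. Write $L=L_1+L_2$, where $L_2$ collects the lollipops with a short cycle and $|P|<n$. The nonzero rows of $L_2$ lie in $X$. Write its $X\times X$ block as $D+L_3$, where $D$ is the diagonal part.

*The diagonal part.* The entry $D_{oo}$ comes from the two orientations of the short cycle $O$ through $o$. Let $\ell$ be its length. By monotonicity, the product of the factors $p_0$ around $O$ is at least its value in the model on $O$ alone with $m=0$. That value is the sign average of $\det U$ for this cycle.

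For a cycle, $\det(I-B)=(1-t(O))^2$. By (1), the average is therefore $(1+t(O)^2)/\prod_{e\in O}(1-t_e^2)$. Hence

$$|D_{oo}|\le(1-\delta)^{-\ell}\frac{2|t(O)|}{1+t(O)^2}\le\frac{(1-\delta)^{-\ell}}{\cosh(\ell\log\theta)}\le1-c,\tag{18}$$

uniformly in $\ell\ge3$, provided $c_0$ is small.

*The remaining parts.* We claim that there is a constant $b>0$, independent of $\gamma$, such that

$$\mathbb E\Big[\mathbf 1_{\mathcal G}\sup_{\mathcal I}\big(\|L_1\|+\|L_3\|\big)\Big]\le n^CN^{-b},\qquad\mathbb E\Big[\mathbf 1_{\mathcal G}\sup_{\mathcal I}\|L_2\|\Big]\le n^C.\tag{19}$$

We have $\sup_{\mathcal I}\|L_i\|\le\|L_i(\lambda_0)\|+\int_{\mathcal I}\|\partial_\lambda L_i\|\,d\lambda$. It is therefore enough to prove such bounds at each fixed $\lambda$, for any sign-independent magnitudes of the coefficients that satisfy (17). In each estimate we first average over the signs, then use (17), and then drop the indicator of $\mathcal G$.

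At most two lollipops with given ends have the same edge set. The sign average of a squared Frobenius norm is thus at most twice the sum of the squared coefficients. This has three consequences.

- By (8), Lemma 3 and (15) with $r_0=1$, the squared Frobenius norm of $L_2$ has mean at most $n^C$.
- A lollipop in $L_3$ starts on a short cycle other than its own. Adding that cycle gives a connected graph with $r\ge2$, of which at most $\ell_0+1$ edges lie outside $P$. The corresponding mean is at most $d^{\ell_0+1}n^C/N\le n^CN^{-3/4}$.
- By (13), the lollipops with $|P|\ge n$ contribute a matrix whose squared Frobenius norm has mean at most $CN^5N^{-9}$.

Let $L_1'$ be the rest of $L_1$. Its lollipops have $|P|<n$ and a cycle longer than $\ell_0$. We use $\|L_1'\|^4\le\operatorname{Tr}(L_1'L_1'^{\mathsf T})^2$, which is a sum over four lollipops with connected union $\Gamma$.

A term survives the sign average only if every edge is covered two or four times. By (8) and (17), it is then at most $n^C\prod_QW(Q)$, the product being over the segments other than closing edges. By Lemma 3 and (15), the terms with $r\ge2$ contribute at most $n^C/N$.

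If $r=1$, all four lollipops contain the unique cycle of $\Gamma$. Its segments, apart from closing edges, then carry $W(Q)^2\le\theta^{|Q|}W(Q)$. This supplies an extra factor $\theta^{\ell_0-4}$, so these terms contribute at most $n^C\theta^{\ell_0}$. Since $\theta^{\ell_0}$ is at most a fixed negative power of $N$, this proves (19).

*Invertibility.* By Markov's inequality, outside a subset of $\mathcal G$ of probability $n^CN^{-b/4}$, we have throughout $\mathcal I$

$$\|L_1\|+\|L_3\|\le N^{-b/2},\qquad\|L_2\|\le N^{b/4}.$$

Suppose that $(U+m-\lambda)f=0$. By (16), $f=L^{\mathsf T}f$. Restricting this equation to $X$ and using (18) gives $\|f_X\|\le CN^{-b/2}\|f\|$. Consequently

$$\|f\|\le\|L_1\|\,\|f\|+\|L_2\|\,\|f_X\|\le CN^{-b/4}\|f\|,$$

so $f=0$. Thus $\lambda_{\min}(U)>\lambda_0-m\ge\lambda_0/2$. For the given $\beta$, (2) holds on $\mathcal G_0$ except with probability $n^CN^{-b/4}+O(N^{-2})$.

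### 4.3. The upper bound

Whp $G$ has an isolated vertex, so that $\lambda_{\min}(U)\le1$ for all $\beta$. We may therefore assume that $\varepsilon$ is smaller than a constant, so that $\varepsilon\le\frac12$ and $\kappa\ge\theta^2$. Put

$$R=\Big\lceil\frac1{\max(\varepsilon,N^{-\gamma})}\Big\rceil,\qquad\xi_\ell=\sin\frac{\pi\ell}R,\qquad F_{vo}=\sum_{P:\,o\to v,\ |P|\le R}\xi_{|P|}\,\kappa^{-|P|/2}\,t(P).$$

The columns of $F$ are our test vectors. Let $H=\operatorname{Tr}F^{\mathsf T}(U-\lambda)F$, with $\lambda=C_2R^{-2}$ for a large constant $C_2$. If $H<0$, then $\lambda_{\min}(U)<\lambda$.

*The mean.* Let $\bar a=d\,\mathbb E\sinh^2\beta J$. For $\ell\le R$, the sum of $\kappa^{-\ell}t(P)^2$ over paths of length $\ell$ from a given vertex has mean $1+O(R^2/N)$.

In the diagonal terms of $U$, the sign average forces the two paths to coincide. Since $t^2a=a-t^2$, the entry $U_{vv}$ then contributes the factor

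$$1+\frac{\bar a-\kappa}\kappa+\bar a+O(1/N)=\bar a\Big(1+\frac1\kappa\Big)+O(1/N).$$

In the off-diagonal terms, one path must extend the other by the edge in question. As $tw=a$, that edge contributes $-\bar a\kappa^{-1/2}$, and each such pair occurs twice. Using $\sum\xi_\ell^2=R/2$ and $\sum\xi_\ell\xi_{\ell+1}=(R/2)\cos(\pi/R)$, we find

$$\mathbb EH=\frac{NR}2\Big[\bar a\Big(1+\frac1\kappa-\frac2{\sqrt\kappa}\cos\frac\pi R\Big)-\lambda+O(R^2/N)\Big].$$

The expression multiplying $\bar a$ equals $(1-\kappa^{-1/2})^2+O(R^{-2})=O(R^{-2})$. Hence $\mathbb EH\le-N/R$ if $C_2$ is large.

*The variance.* Expand $H$ into monomials, each indexed by two paths and at most one further edge coming from $U$. Two monomials are independent unless they share an edge, in which case their union $\Gamma$ is connected.

Consider an edge of $\Gamma$ other than the two further edges. In the expectation of the product, it contributes $0$ if it is covered an odd number of times and $1/N$ if it is covered twice. If it is covered four times, it contributes at most $\theta^2/(\kappa N)\le1/N$. Each further edge contributes at most $C/N$.

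The same bounds apply to each monomial separately, so the covariance is at most $CN^{-e(\Gamma)}$ in absolute value. By (15), $\operatorname{Var}H\le R^CN$. Chebyshev's inequality shows that (3) holds for the given $\beta$ except with probability $R^C/N$.

### 4.4. All temperatures simultaneously

Take a grid of $O(N^{3\gamma})$ points in $[0,\beta_{\max}]$, with mesh at most $N^{-3\gamma}$, that contains $\beta_{SG}\pm N^{-\gamma}$. Since $n,R\le N^{2\gamma}$, the failure probabilities of sections 4.2 and 4.3 sum to $o(1)$ over the grid when $\gamma$ is small.

On $\mathcal G_0$ we have $\|\partial_\beta U\|\le C\log N$. Moving to a neighbouring grid point thus changes $\lambda_{\min}(U)$ by $O(N^{-3\gamma}\log N)$, which is negligible in both (2) and (3).

Finally, (3) gives $\lambda_{\min}(U)\le CN^{-2\gamma}$ at $\beta_{SG}$. By (2), a minimizer satisfies either $\varepsilon<N^{-\gamma}$ or $c\varepsilon^2/\log N\le CN^{-2\gamma}$. This completes the proof of Theorem 1. □

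## 5. Conclusions

We have shown that the minimum observed in [2] survives on large Poissonian graphs and locates the spin-glass transition with polynomial accuracy. The mechanism is a change of solution in the recursion (9). Above the critical temperature the relevant solution is $T=0$; below it, a nonzero conductance takes over. In both cases perturbations along a path decay at a rate of order at least $\varepsilon$. The recursion tolerates changes of order $\varepsilon$ and amplifies a shift of the spectral parameter by at most $C\varepsilon^{-1}\log N$, which accounts for the quadratic lower bound.

We have not optimized $\gamma$, nor determined whether the logarithm in (2) can be removed close to the transition. The proof uses bounded couplings, a bounded range of $\beta$ and independent symmetric signs. In particular, it does not cover the similar observation in [2] on antiferromagnets with sequential updates.

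## Appendix: Proof of Theorem 2

Let $z_c=\kappa^{-1/2}<1$ and

$$g_N(z)=\frac1N\frac{d}{dz}\log\det(I-zB)=\frac1N\sum_{\zeta}\frac1{z-1/\zeta},$$

where the sum runs over the nonzero eigenvalues $\zeta$ of $B$.

Fix a real $z\in(0,1)$ with $z\ne z_c$. Replacing each $t_e$ by $zt_e$ gives another model of the kind in section 2.1, with parameter $z^2\kappa\ne1$. Up to equation (A.2), $U,a,w,W$ and $T$ refer to that model. By Theorem 1, whp $\|U^{-1}\|\le C\log N$. Differentiating (1) gives

$$zg_N(z)=\frac2N\sum_{e=(ij)}\Big[a_e(1+a_e)\big(U^{-1}_{ii}+U^{-1}_{jj}\big)-w_e(1+2a_e)U^{-1}_{ij}-a_e\Big].\tag{A.1}$$

We may replace $U$ by $M=U+m$ with an error $o(1)$.

Let $\Lambda$ be the neighbourhood of $e$ of radius $\rho=\lceil\sqrt{\log N}\rceil$. Whp the neighbourhood of radius $\rho+1$ is a tree for all but $N^{o(1)}$ edges, and the exceptions are negligible in (A.1). Block inversion gives

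$$(M^{-1})_{\Lambda\Lambda}-(M_{\Lambda\Lambda})^{-1}=E^{\mathsf T}(M^{-1})_{\Lambda^c\Lambda^c}E,\qquad E=M_{\Lambda^c\Lambda}(M_{\Lambda\Lambda})^{-1}.$$

A tree has no lollipops, so the path formula (16), applied within $\Lambda$, gives $(M_{\Lambda\Lambda})^{-1}$ exactly. By monotonicity, on $\mathcal G_0$ the squared norm of column $i$ of $E$ is at most $C\log N\sum W(P)$, summed over paths from $i$ with $|P|\ge\rho$. The same holds for $j$. By Lemmas 3 and 4, replacing $M^{-1}$ by $(M_{\Lambda\Lambda})^{-1}$ in each term of (A.1) causes an error of order $(\log N)^Ce^{-\delta\rho}=o(1)$ in probability.

As $\rho\to\infty$ and $m\to0$, recursion (5) within $\Lambda$ converges to the conductances $T,T'$ of two independent Poisson trees. Indeed, on each tree its value lies between the conductance to infinity and its value at any fixed smaller depth. The block of $(M_{\Lambda\Lambda})^{-1}$ on $\{i,j\}$ is bounded and thus tends to

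$$\begin{pmatrix}1+a+T&-w\\-w&1+a+T'\end{pmatrix}^{-1}.$$

Substituting this in (A.1) and using the local convergence of $G$ in probability, we obtain

$$zg_N(z)\longrightarrow-d\;\mathbb E\,\frac{aTT'}{(1+a)(1+T+T')+TT'}\quad\text{in probability}.\tag{A.2}$$

By section 3.2, this limit is zero for $z<z_c$ and strictly negative for $z>z_c$.

Suppose that, with probability bounded away from zero along a subsequence, some fixed disc around $z_c$ contains no point $1/\zeta$. Since $B$ has $O(N)$ eigenvalues whp, $g_N$ is then holomorphic and uniformly bounded on a smaller disc. By a diagonal argument, choose such realizations for which (A.2) holds at every rational $z\ne z_c$ in that disc. Vitali's theorem gives a holomorphic limit that vanishes on the real axis to the left of $z_c$ but not to the right, which is impossible.

Hence whp $B$ has an eigenvalue $\zeta$ in any given neighbourhood of $\sqrt\kappa$, and we may take $\Re\zeta>1$. With damping strength $\alpha\in[0,1)$, the Jacobian has the eigenvalue $(1-\alpha)\zeta+\alpha$, whose real part still exceeds one. □
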